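\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\home}{\mathrm{home}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator*{\avg}{avg}

\title{The Approximability of Fully Dynamic Selection\\ under Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{fully dynamic selection}, each of the $m$ elements of a matroid has a weight and an activity interval, and the selected elements that are active at any one time must be independent. We determine the exponent of $\log m$ in the best polynomial-time approximation ratio for this problem, assuming that NP has no randomized quasi-polynomial-time algorithms. For general matroids the exponent is $1$: the elementary ratio $O(\log m)$ cannot be improved to $(\log m)^{1-\varepsilon}$. This holds already for transversal matroids, that is, for interval scheduling with eligibility lists and migration. For graphic matroids, and for scheduling with at most $k$ eligible machines per job for a constant $k\ge2$, the exponent is $1/2$. The upper bound comes from a contention resolution scheme that loses a factor $O(k\sqrt{\log m})$ on any matroid given by vectors with at most $k$ nonzero entries. The lower bounds hold when all weights and intervals are known in advance, so they also apply to every polynomial-time online algorithm.
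\end{abstract}

\section{Introduction}

Suppose that an agency receives bookings for interpreters. Each booking has a start time, an end time, a fee, and a list of interpreters who are qualified for it. Interpreters may hand a booking over to one another at any moment. A set of bookings can therefore be accepted if, at every time, the accepted bookings in progress can be matched to distinct qualified interpreters. The agency wants to maximize its income.

At a single time this is a matroid constraint, and the greedy algorithm is optimal. Over time, elements enter the constraint and later leave it. \citet{ACCLR23} introduced a general model of this kind, called \emph{fully dynamic online selection}, and asked whether the constant-factor guarantees known for matroids extend to it. They proposed a positive answer, based on online contention resolution schemes (OCRSs).

An efficient online algorithm must in particular handle instances in which nothing is uncertain. We study that case. It turns out that activity intervals alone cause a polylogarithmic loss, and that the size of the loss depends on the matroid.

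\subsection{Our Contributions}

Let $m$ be the number of elements. Unless stated otherwise, our lower bounds assume
\begin{equation}\label{eq:hyp}
\mathrm{NP}\not\subseteq \mathrm{BPTIME}\big(n^{\mathrm{polylog}\, n}\big). \tag{$*$}
\end{equation}

\begin{itemize}[leftmargin=0pt]
\item[] \textbf{General matroids: exponent $1$.} Grouping intervals by length gives an $O(\log m)$-approximation for every matroid (Proposition~\ref{prop:log}). Under \eqref{eq:hyp}, no polynomial-time algorithm has ratio $(\log m)^{1-\varepsilon}$, even for the agency's problem (Theorem~\ref{thm:general}). The handovers are responsible for this. If each job must stay on one machine, a $2$-approximation is known \citep{BBFNS01}.

\item[] \textbf{Sparse matroids: exponent $1/2$.} For matroids given by vectors with at most $k$ nonzero entries, we obtain an $O(k\sqrt{\log m})$-approximation from a monotone contention resolution scheme (Theorem~\ref{thm:crs}). The scheme runs online when the intervals are known in advance and any two are nested or disjoint. Under \eqref{eq:hyp}, ratio $(\log m)^{1/2-\varepsilon}$ is impossible for graphic matroids, and also for scheduling with two eligible machines per job. Every constant ratio is NP-hard in both cases (Theorem~\ref{thm:sparse}).
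\end{itemize}

These results conflict with the constant guarantee for matroids stated by \citet{ACCLR23}. Their Theorem~1 asserts that a greedy OCRS keeps its parameters under temporal constraints, and their appendix applies it to the relaxation that imposes the matroid inequalities at each time. The proof runs the static scheme on a point that need not lie in the static polytope. Remark~\ref{rem:gap} confirms, with no complexity assumption, that this application fails. Their main text instead defines the temporal polytope as the convex hull of the feasible sets. Our lower bounds show that optimizing over that hull is hard, even approximately.

\subsection{Related Work}

Contention resolution schemes are due to \citet{CVZ14}, and their online version to \citet{FSZ16}. Without activity intervals, matroids admit a $2$-competitive prophet inequality \citep{KW12}. Among recent variants, \citet{ANN26} study stationary schemes and apply them to reusable resources, and \citet{FKLS26} study dynamic schemes that maintain a changing solution. \citet{GTW14} maintain a matroid base over time and pay for changes. In our problem an element is either rejected or kept for its whole interval.

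Interval scheduling is polynomial on identical machines, and NP-hard with eligibility lists when migration is forbidden \citep{AS87}. For temporal matroid constraints we know of no earlier super-constant hardness result. We also know of no valid earlier proof of a ratio $o(\log m)$ for graphic matroids.

Several of our tools are borrowed. Assigning a sparse vector to one of its coordinates is used for secretary problems by \citet{Soto13}, and changing such assignments over time is the idea behind dynamic orientations \citep{BF99}. Our hard instances repeatedly shrink a pool of machines, as does the load balancing lower bound of \citet{ANR95}. Composing a hard problem over many levels to obtain a growing gap appears in \citet{HK03} and \citet{CN06}. Our reductions start from the PCP of \citet{ST00} and the graph of \citet{FGLSS96}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $x(A)=\sum_{e\in A}x_e$. Logarithms are in base two, and $\avg$ denotes a uniform average.

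\begin{definition}[Fully Dynamic Selection]
An instance consists of a matroid on a set $\cE$ of $m$ elements and, for each $e\in\cE$, a weight $w_e\ge0$ and a closed interval $I_e$ of length $d_e>0$. Let $\cE_t=\{e:t\in I_e\}$. A set $S$ is \emph{feasible} if $S\cap\cE_t$ is independent for every $t$. The largest weight of a feasible set is $\OPT$. An \emph{$\alpha$-approximation} returns a feasible set of expected weight at least $\OPT/\alpha$.
\end{definition}

Let $\Delta=\max_e d_e/\min_e d_e$. Replacing each endpoint by its rank among the distinct endpoints preserves feasibility, so we may assume $\Delta\le 2m$.

\begin{definition}[Sparse Matroid]
A matroid is \emph{$k$-sparse} if it is represented, over some field, by vectors with at most $k$ nonzero entries. We write $V$ for the set of coordinates and $V_e\subseteq V$ for the support of $e$. The supports are part of the input, and elements with empty support are discarded.
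\end{definition}

\begin{example}
In a \emph{graphic} matroid the elements are edges and the independent sets are forests. It is $2$-sparse. In a \emph{transversal} matroid the elements are jobs, each job $e$ has a set $V_e$ of eligible machines, and a set of jobs is independent if it can be matched to distinct eligible machines. Generic vectors with supports $V_e$ represent this matroid, so it is $k$-sparse if $|V_e|\le k$ for all $e$.
\end{example}

\paragraph{Contention resolution.} Let $\cP\subseteq[0,1]^{\cE}$ contain the indicator vectors of the feasible sets. For $x\in\cP$, let $R$ contain each $e$ independently with probability $\delta x_e$. A \emph{$(\delta,c)$-balanced contention resolution scheme} selects a feasible $S\subseteq R$ with $\Pr[e\in S\mid e\in R]\ge c$ for all $e$. It is \emph{monotone} if removing other elements from $R$ never lowers the chance that $e$ is selected.

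\paragraph{Tree instances.} In our lower bounds, elements are placed at the nodes of a rooted forest. An element is active from the time a depth-first traversal enters its node until the traversal leaves that node's subtree. Any two intervals are then nested or disjoint. A set is feasible exactly when its elements on each root-to-leaf path are independent.

\paragraph{Hard graphs.} If $\rho$ is a distribution on the edges of a graph and $X$ is a set of vertices, let $\rho(X)$ be the probability that both ends of a random edge lie in $X$. Both reductions start from the next lemma, which is proved in Appendix~\ref{app:pcp}.

\begin{lemma}\label{lem:pcp}
Fix an integer $j\ge3$. For an integer $h\ge1$, put
\[
c=2^{-h(2j+1)},\qquad s=2^{-h(j^2-2)},\qquad q=h(j^2+2j).
\]
Given a SAT formula of size $n$, one can in time $n^{O(h)}$ either decide it, or construct a graph $H$ on a set $U$ of $N$ vertices and a distribution $\rho$ on its edges such that:
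\begin{enumerate}[label=(\alph*)]
\item if the formula is satisfiable, $H$ has an independent set of size at least $cN$;
\item otherwise, $|X|/N\le s+q\sqrt{\rho(X)}$ for every $X\subseteq U$.
\end{enumerate}
\end{lemma}

\section{Contention Resolution for Fully Dynamic Selection}\label{sec:alg}

Let $d=\max_e d_e$ and $L=\lfloor\log\Delta\rfloor+1$. The \emph{level} of $e$ is the integer $\ell(e)\in[L]$ with $d\,2^{-\ell(e)}<d_e\le d\,2^{1-\ell(e)}$. The \emph{blocks} of level $\ell$ are the intervals $[i\,d2^{-\ell},(i+1)d2^{-\ell})$ for $i\in\mathbb Z$. Using a single level gives the following baseline.

\begin{proposition}\label{prop:log}
For every matroid given by an independence oracle, there is a polynomial-time $3L$-approximation.
\end{proposition}

\begin{proof}
Put an element of level $\ell$ in group $(\ell,i)$, where $i$ is least with $i\,d2^{-\ell}\in I_e$. The intervals in a group share a point, so the greedy algorithm finds the best feasible subset of the group. These intervals lie in $((i-1)d2^{-\ell},(i+2)d2^{-\ell}]$. Hence distinct groups with the same $\ell$ and the same $i\bmod 3$ do not interact. Solve each of these $3L$ classes exactly and return the best solution.
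\end{proof}

For a $k$-sparse matroid we can use all levels at once. We round the relaxation
\[
\cP=\Big\{x\in[0,1]^{\cE}:\ x\big(\{e\in\cE_t: V_e\subseteq Y\}\big)\le |Y|\quad\text{for all } t \text{ and all } Y\subseteq V\Big\}.
\]
It contains every feasible set. By Hall's theorem, the constraints for time $t$ say that each $e\in\cE_t$ can spread its mass $x_e$ over $V_e$ so that every coordinate receives at most $1$. Only left endpoints $t$ matter, so we can optimize over $\cP$ in polynomial time.

\paragraph{Anchors.} Fix $x\in\cP$. For a block $B$ of level $\ell$, let $\cE_B$ be the set of elements of level at most $\ell$ whose intervals meet $B$. Each such interval is longer than $B$ and so contains an endpoint of $B$. The masses of $\cE_B$ can thus be spread with load at most $2$ on each coordinate. The rounding theorem of \citet{LST90} turns a fractional assignment into an integral one in polynomial time, adding at most the largest mass to each load. We obtain \emph{anchors} $a_B(e)\in V_e$, for $e\in\cE_B$, such that
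\[
x\big(\{e\in\cE_B: a_B(e)=v\}\big)\le3\qquad\text{for all } v\in V.
\]
Let $A_B(e)$ consist of $a_B(e)$ and, if $\ell(e)<\ell$, also of $a_{B'}(e)$, where $B'\supseteq B$ is the block of level $\ell-1$. The elements with $v\in A_B(e)$ have total mass at most $6$.

\begin{definition}[Collision]
A \emph{collision at $(B,v)$} is an ordered pair $(e,f)$ of distinct elements of $\cE_B$ with $v\in A_B(e)$ and $A_B(f)\cap V_e\ne\emptyset$.
\end{definition}

Order the elements by non-increasing length, with ties broken in a fixed way. Let $\mathrm{Pre}(g)$ be the set of elements that precede $g$ and whose intervals meet $I_g$.

\begin{algo}\label{alg:crs}
Given $x$ and $R$, select each $g\in R$ that passes both of the following tests.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item For every block $B$ of level $\ell(g)$ that meets $I_g$, no $e\in R\cap\mathrm{Pre}(g)\cap\cE_B$ has $a_B(e)\in V_g$.
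\item For every block $B$ of level at most $\ell(g)$ that meets $I_g$, and every $v\in V_g$, no two elements of $R\cap\mathrm{Pre}(g)$ form a collision at $(B,v)$.
\end{enumerate}
\end{algo}

One sampled element can make (T1) fail, but this test looks at one level only. Test (T2) looks at up to $L$ levels, but it takes two sampled elements to make it fail. This permits a sampling rate of order $1/\sqrt L$.

\begin{theorem}\label{thm:crs}
For every $k$-sparse matroid, Algorithm~\ref{alg:crs} is a polynomial-time, monotone, $(\delta,2/3)$-balanced contention resolution scheme for $\cP$, where $\delta=1/(36k\sqrt L)$. Applied to an optimal point of $\cP$, it has approximation ratio $54k\sqrt L=O(k\sqrt{\log m})$.
\end{theorem}

\begin{proof}
Monotonicity is immediate. Since $\Delta\le2m$, only polynomially many blocks meet an interval, so the running time is polynomial.

\medskip\noindent\textbf{Balance.} At each level up to $\ell(g)$, the interval $I_g$ meets at most three blocks. The tests do not depend on whether $g\in R$. By a union bound, one of them fails with probability at most
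\[
3k\cdot3\delta+3Lk\cdot 6\delta\cdot 6k\delta\le\tfrac14+\tfrac1{12}=\tfrac13 .
\]

\noindent\textbf{Feasibility.} Fix a time $t$, and let $S_t$ be the set of selected elements active at $t$. We list $S_t$ as $e_1,e_2,\dots$ and choose \emph{pivots} $p(e_i)\in V_{e_i}$ such that $p(e_i)\notin V_{e_{i'}}$ whenever $i'>i$. The vectors of $S_t$, restricted to the pivots, then form a triangular matrix with nonzero diagonal. So they are independent.

Let $B_\ell$ be the block of level $\ell$ containing $t$, and write $a_\ell=a_{B_\ell}$. We go through the levels $\ell=1,\dots,L$ and insert the elements of $S_t$ in the order fixed above. Each inserted element is \emph{live} or \emph{frozen}. The pivot of a live element is its anchor at the current level. Freezing an element fixes its pivot and appends the element to the list. We maintain two invariants.
\begin{enumerate}[label=(\roman*)]
\item The support of a live element contains no pivot of any other inserted element.
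\item If $e$ is frozen, then $e$ and some inserted element form a collision at $(B_i,p(e))$, for some $i$ at most the current level.
\end{enumerate}

To pass from level $\ell-1$ to level $\ell$, simultaneously freeze every live $e$ for which some other live $f$ has $a_\ell(f)\in V_e$. Such an $e$ keeps the pivot $a_{\ell-1}(e)$, and $(e,f)$ is a collision at $(B_\ell,a_{\ell-1}(e))$. Then give each remaining live element its new anchor. Its support contains no old pivot of another element, by (i). It contains no new pivot of another element, since it was not frozen. Both invariants hold.

Now consider inserting an element $g$ of level $\ell$. All elements inserted so far lie in $R\cap\mathrm{Pre}(g)$. By (T1), $V_g$ contains no pivot of a live element. By (T2) and (ii), it contains no pivot of a frozen element. Freeze every live $e$ with $a_\ell(g)\in V_e$, noting that $(e,g)$ is a collision at $(B_\ell,a_\ell(e))$. Then make $g$ live. Both invariants hold again.

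At the end, append the remaining live elements to the list. Every element was live just before it was appended. By (i), its support avoids all pivots listed before it.
\end{proof}

\begin{remark}
Suppose the intervals are known, have distinct left endpoints, and are pairwise nested or disjoint. Then every element of $\mathrm{Pre}(g)$ starts before $g$. Algorithm~\ref{alg:crs} can therefore decide on $g$ at its arrival, even if membership in $R$ is revealed only on arrival. In this case it is an online scheme.
\end{remark}

\section{Hardness for Sparse Matroids}\label{sec:sparse}

We now show that the square root is necessary. In the reduction, selecting a fraction $p$ of a level creates about $p^2$ short paths per vertex on a common set of vertices. A forest has room for only a constant number of such paths per vertex.

\begin{theorem}\label{thm:sparse}
Consider fully dynamic selection on graphic matroids, or on transversal matroids with two eligible machines per job. Approximating it within any constant is NP-hard. Under \eqref{eq:hyp}, for every $\varepsilon>0$, it has no polynomial-time $(\log m)^{1/2-\varepsilon}$-approximation. Both statements hold for tree instances.
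\end{theorem}

\begin{proof}
Take $H$, $U$, $N$ and $\rho$ from Lemma~\ref{lem:pcp}, and an integer $L\ge2$.

\medskip\noindent\textbf{Construction.} The nodes of depth $\ell\in[L]$ are the sequences $(P_1,\dots,P_{\ell-1})$ of edges of $H$, and a child extends its parent by one edge. We call the members of $U^L$ \emph{points}. The \emph{box} of a node is $P_1\times\dots\times P_{\ell-1}\times U^{L-\ell+1}$. Partition the box into lines in direction $\ell$, each with $N$ points. For each line, create a new vertex, its \emph{hub}, and place at this node the $N$ edges from the hub to the points of the line. The \emph{label} of such an edge is the $\ell$-th coordinate of its point. There are $m\le LN^{2L}$ edges in total.

For the transversal version, regard vertices as machines and edges as jobs. We use only two facts, which hold in both matroids: forests are independent, and an independent set has at most as many edges as the vertices it touches.

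Draw $P_1,\dots,P_L$ independently from $\rho$, and then draw $z$ uniformly from $P_1\times\dots\times P_L$. Let $v_\ell$ be the hub of the line through $z$ at node $(P_1,\dots,P_{\ell-1})$. Give every edge at a hub $v$ of depth $\ell$ the weight $\Pr[v_\ell=v]/N$. For a set $S$ of edges, let $X(v)\subseteq U$ be the set of labels of its edges at $v$. Then
\[
w(S)=\sum_{\ell=1}^L\E\,\frac{|X(v_\ell)|}{N}.
\]

\noindent\textbf{Completeness.} Consider the path to a leaf $(P_1,\dots,P_{L-1})$. We claim that if $S$ has a cycle on this path, then $P_\ell\subseteq X(v)$ for some hub $v$ of depth $\ell<L$ on the path. Take a hub $v$ of least depth $\ell$ on the cycle. Its two neighbors on the cycle are points, and a point has at most one hub of each depth on the path. So both points are also adjacent to deeper hubs. They therefore lie in the box of depth $\ell+1$, and their $\ell$-th coordinates are the two ends of $P_\ell$. This proves the claim.

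If $I$ is an independent set of $H$ with $|I|\ge cN$, the edges with labels in $I$ are thus feasible, and $\OPT\ge cL$.

\medskip\noindent\textbf{Soundness.} Let $S$ be feasible, and fix $P_1,\dots,P_L$. The cube $P_1\times\dots\times P_L$ has $2^L$ points. For each $\ell$, the hub $v_\ell$ is uniform among $2^{L-1}$ hubs. Call one of these hubs $v$ \emph{full} if $P_\ell\subseteq X(v)$. A full hub has two edges of $S$ into the cube. If there are $F$ full hubs over all depths, independence gives $2F\le F+2^L$, so $F/2^{L-1}\le2$.

The hub $v_\ell$ is determined by the pairs $(P_i,z_i)$ with $i\neq\ell$, and is therefore independent of $P_\ell$. Taking expectations,
\[
\sum_{\ell=1}^L\E\,\rho(X(v_\ell))=\sum_{\ell=1}^L\Pr[P_\ell\subseteq X(v_\ell)]\le2 .
\]
In case (b) of Lemma~\ref{lem:pcp}, the Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:sound}
\OPT\le sL+q\sqrt{2L}.
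\end{equation}

\noindent\textbf{Parameters.} Set $L=s^{-2}$. The ratio between the two cases is at least $c/(3qs)$. For $h=1$ the reduction is polynomial, and this ratio tends to infinity with $j$. This proves the first statement.

For $h=\lceil\log\log n\rceil$ we have $\log N=O(h2^h)$. For large $n$, the ratio is at least $2^{h(j^2-2j-4)}$, while $\log m\le 2^{2hj^2}=\mathrm{polylog}\,n$. Choose $j$ with $(j^2-2j-4)/(2j^2)>1/2-\varepsilon$. On a satisfiable formula, a $(\log m)^{1/2-\varepsilon}$-approximation then has expected weight at least twice the bound in \eqref{eq:sound}. No set weighs more than $L$, so one of $O(L)$ runs exceeds that bound with constant probability. This decides SAT in randomized quasi-polynomial time.
\end{proof}

\begin{remark}\label{rem:gap}
Apply the construction to the complete graph on $N=\lceil\sqrt L\,\rceil$ vertices, with uniform $\rho$. Property (b) holds with $s=1/N$ and $q=1$, so $\OPT\le\frac52\sqrt L$. On any root-to-leaf path, color an edge of depth $\ell<L$ red if its label is the first end of $P_\ell$, and color all other edges blue. By the claim above, both colors are forests. So the all-$\frac12$ vector satisfies the matroid inequalities at every time, and it has weight $L/2$. That relaxation therefore admits no constant-factor rounding, efficient or not.
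\end{remark}

\section{Hardness for General Matroids}\label{sec:general}

With long eligibility lists, Proposition~\ref{prop:log} is nearly optimal.

\begin{theorem}\label{thm:general}
Under \eqref{eq:hyp}, for every $\varepsilon>0$, fully dynamic selection on transversal matroids has no polynomial-time $(\log m)^{1-\varepsilon}$-approximation, even on tree instances.
\end{theorem}

The theorem follows from a reduction whose optimum, in the negative case, grows only logarithmically with the number of levels.

\begin{proposition}\label{prop:red}
Given a graph $H$ on a set $U$ of $N$ vertices and an integer $L\ge2$, one can construct in time $2^{O(L\log^6(LN))}$ a tree instance on a transversal matroid such that:
\begin{enumerate}[label=(\alph*)]
\item if $H$ has an independent set of size at least $cN$, then $\OPT\ge cL/4$;
\item if every independent set of $H$ has size at most $N/L$, then $\OPT=O(\log(LN))$.
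\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Use Lemma~\ref{lem:pcp} with $h=\lceil\log\log n\rceil$, and set $L=1/s$. Independent sets have $\rho(X)=0$, so the two cases of the lemma give the two cases of the proposition. We have $\log(LN)=O(h2^h)$. For large $n$, the ratio between the cases is at least $2^{h(j^2-2j-5)}$. The logarithms of $m$ and of the construction time are at most $2^{h(j^2+5)}=\mathrm{polylog}\,n$. Choose $j$ with $(j^2-2j-5)/(j^2+5)>1-\varepsilon$. The instance below has total weight at most $L$, so we conclude as in Theorem~\ref{thm:sparse}.
\end{proof}

The idea of the reduction is as follows. A pool of machines shrinks from level to level. Each job has a label in $U$, a private \emph{home} machine and many \emph{outlets}. If its home leaves the pool, the job can stay there. If its home remains, one random outlet is usually reserved for the job. The other outlets are shared by so many jobs that they are of little use. When an older job needs the reserved outlet, the new job needs its home. Selecting a fraction $p$ of a level thus multiplies the fraction of needed machines by about $1+p$. This growth begins once two adjacent labels are used at different levels, and it soon fills the pool.

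\subsection{The Construction}

\paragraph{Parameters.} Let $r=\lceil\log(12L^3N^2)\rceil$ and $\Gamma=(LN)^{r+2}$. Let $b$ be the least positive odd integer with
\[
\lambda:=2^{-b/4}\le\frac1{8b^2\,\Gamma L}.
\]
Then $b=O(\log^2(LN))$. Put $K=4^b$ and $\Omega=\{0,1\}^b$. Let $\Sigma$ be the set of strings in $\{0,1\}^b$ that begin with $0$. For an array $y\in[K]^{[b]\times\{0,1\}}$ and a string $\sigma\in\{0,1\}^b$, write
\[
y_\sigma=(y_{1,\sigma_1},\dots,y_{b,\sigma_b})\in[K]^b.
\]
If $\bar\sigma$ is the complement of $\sigma$, then $y\mapsto(y_\sigma,y_{\bar\sigma})$ is a bijection.

A \emph{home role} is a triple $(\omega,y,a)$, where $\omega\in\Omega$, $y$ is an array and $a\in U$. An \emph{outlet role} is a triple $(\omega,\sigma,z)\in\Omega\times\Sigma\times[K]^b$. There are fewer than $2^{5b^2}$ roles. We identify them with distinct elements of the field $\Lambda$ of that size. Let $Q=\Omega\times[K]^b$. We regard $Q$ and $\Lambda$ as vector spaces over $\F_2$.

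\paragraph{Pools.} For $\ell\in[L+1]$, the \emph{pool} is $\Pi_\ell=Q^{\ell-1}\times\Lambda^{L-\ell+1}$, and its members are \emph{slots}. Each slot $u$ has a machine $M(u)$ and may have a \emph{tag} in $U$. The slots of $\Pi_1$ have distinct machines and no tags.

At level $\ell\in[L]$ we single out the $\ell$-th coordinate and write
\[
\Pi_\ell=W\times\Lambda,\qquad \Pi_{\ell+1}=W\times Q,\qquad\text{where } W=Q^{\ell-1}\times\Lambda^{L-\ell}.
\]
\citet{AGHP92} construct, for any $\nu$ and $i$, a list of $4^i$ points of $\F_2^\nu$ on which every nontrivial character has mean at most $\nu/2^i$ in absolute value. Here $\dim W\le5b^2L$ and $|\Sigma|=2^{b-1}$. We thus obtain points $\eta_\sigma\in W$, for $\sigma\in\Sigma$, on which these means are at most $\lambda$. By Parseval's identity, every $g:W\to[0,1]$ satisfies
\begin{equation}\label{eq:bias}
\avg_{x\in W}\Big|\avg_{\sigma\in\Sigma}g(x+\eta_\sigma)-\avg g\Big|\le\lambda .
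\end{equation}

\paragraph{One level.} Level $\ell$ consists of three steps.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Choose a uniformly random map $\varphi(\xi)=\beta\xi+\gamma$ on $\Lambda$ with $\beta\neq0$. A \emph{position} is a tuple $\pi=(x,\omega,y,a)$, where $x\in W$ and $(\omega,y,a)$ is a home role. Its \emph{label} is $a$. It has the following slots in $\Pi_\ell$:
\[
\home(\pi)=\big(x,\varphi(\omega,y,a)\big),\qquad
\out_\sigma(\pi)=\big(x+\eta_\sigma,\ \varphi(\omega,\sigma,y_\sigma)\big)\quad(\sigma\in\Sigma).
\]

\item Create a new \emph{spare} machine for each slot of $\Pi_\ell$. For $a\in U$, let $M_a(u)$ be $M(u)$ if $u$ is untagged or its tag is adjacent to $a$ in $H$. Otherwise let $M_a(u)$ be the spare of $u$. At each position $\pi$ whose home slot is untagged, create a job. If $\pi$ has label $a$, the job is eligible for its home machine $M(\home(\pi))$ and for the machines $M_a(\out_\sigma(\pi))$, $\sigma\in\Sigma$.

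\item For each $\omega\in\Omega$, choose a uniform tuple $(\sigma,z',a,i)\in\Sigma\times[K]^b\times U\times[L]$, pairwise independently over $\omega$. If $i=1$, call $\omega$ \emph{held} and replace $\sigma$ by the all-ones string, which is not in $\Sigma$. Otherwise call $\omega$ \emph{released}.

Let $u=(x,(\omega,z))\in\Pi_{\ell+1}$. We say that $u$ is held or released according to $\omega$. Using the tuple of $\omega$, set $\pi(u)=(x,\omega,y,a)$, where $y_\sigma=z$ and $y_{\bar\sigma}=z'$. Write $\home(u)=\home(\pi(u))$. If $u$ is released, write $\out(u)=\out_\sigma(\pi(u))$, and call $M_a(\out(u))$ the \emph{reserved machine} of the job at $\pi(u)$, if there is such a job.

The slot $u$ inherits the machine and the tag of $\home(u)$. If $u$ is held and has no tag yet, it receives the tag $a$.
\end{enumerate}

To obtain pairwise independence in Step~3, identify the set of tuples with a cyclic group. Draw $g_0,\dots,g_b$ independently and uniformly from it, and give $\omega$ the tuple $g_0+\omega_1g_1+\dots+\omega_bg_b$. This choice has $2^{O(b^3)}$ outcomes.

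\paragraph{The instance.} The nodes of depth $\ell$ are the outcomes of all random choices up to and including Step~1 of level $\ell$. The jobs of Step~2 are placed at that node. The weight of a job is the probability of its node divided by the number of positions at its level. The instance can be written down in time $2^{O(Lb^3)}$.

A \emph{run} is an outcome of all $L$ levels, and it determines a root-to-leaf path. Given a set $S$ of jobs and a run, let $p_{\ell,a}$ be the fraction of all positions of level $\ell$ that have label $a$ and carry a job of $S$. Let $p_\ell=\sum_a p_{\ell,a}$. Then
\[
p_{\ell,a}\le 1/N,\qquad p_\ell\le1,\qquad w(S)=\E\sum_{\ell=1}^L p_\ell .
\]

Let $u\in\Pi_{\ell+1}$, and let $\sigma$ be the string used for $u$ in Step~3. The \emph{side machines} of $u$ are the machines and the spares of the slots $\out_{\sigma'}(\pi(u))$ with $\sigma'\in\Sigma\setminus\{\sigma\}$. The job at $\pi(u)$ is eligible only for its home machine, for its reserved machine if $u$ is released, and for side machines of $u$.

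\begin{observation}\label{obs:maps}
The following hold at every level $\ell$ of every run.
\begin{enumerate}[label=(\roman*)]
\item The maps $\pi$, $\home$ and $\out$ on $\Pi_{\ell+1}$ are injective, and $\home$ and $\out$ have disjoint images.
\item Translations of the first $\ell-1$ coordinates preserve being released, and they commute with $\home$ and $\out$.
\item If $X\subseteq\Pi_{\ell+1}$ is invariant under translations of the $\ell$-th coordinate, its slots have at most $2^{-b}|X|$ side machines in total.
\end{enumerate}
\end{observation}

\begin{proof}
Parts (i) and (ii) follow from the formulas, since $\out(u)=(x+\eta_\sigma,\varphi(\omega,\sigma,z))$. For (iii), fix $x$ and $\omega$, and let $z$ take its $K^b$ values. If $\sigma'\neq\sigma$, at least one entry of $y_{\sigma'}$ comes from the fixed vector $z'$. So $\out_{\sigma'}(\pi(u))$ takes at most $K^{b-1}$ values. These $K^b$ slots thus have at most $2|\Sigma|K^{b-1}=2^{-b}K^b$ side machines.
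\end{proof}

\subsection{Completeness}

\begin{proof}[Proof of Proposition~\ref{prop:red}(a)]
Let $I$ be an independent set of $H$, and let $S$ consist of all jobs with labels in $I$. Fix a run. Assign a job of $S$ to its reserved machine if it has one, and to its home machine otherwise.

We show by induction that the jobs of levels below $\ell$ receive distinct machines, and that they use $M(u)$, for $u\in\Pi_\ell$, only if $u$ has a tag in $I$. Consider a job of level $\ell$ with label $a\in I$. Its home slot is untagged, so its home machine is free. Its reserved machine is a new spare, or belongs to an untagged slot, or belongs to a slot whose tag is adjacent to $a$ and hence not in $I$. So that machine is free too. Distinct jobs of level $\ell$ use distinct slots, by Observation~\ref{obs:maps}(i) and because home roles differ from outlet roles. Finally, the machine of a slot $u\in\Pi_{\ell+1}$ is newly used only if $u$ is held and $\pi(u)$ carries a job of $S$. In that case $u$ receives a tag in $I$. This completes the induction, so $S$ is feasible.

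Each value of $\varphi$ is uniform in $\Lambda$. Hence the expected fraction of untagged slots in $\Pi_\ell$ is $(1-1/L)^{\ell-1}\ge1/4$, and $\E\,p_\ell\ge|I|/(4N)$.
\end{proof}

\subsection{Soundness}

Fix a feasible set $S$. We count sequences of selected jobs in which each job occupies the reserved machine of the next.

\begin{definition}[Pattern]
A \emph{pattern} $P$ consists of levels $\ell_0<\ell_1<\dots<\ell_{r+1}$ in $[L]$ and labels $a_0,\dots,a_{r+1}$, where $a_0$ and $a_1$ are adjacent in $H$. In a given run, the \emph{trace} of a slot $u\in\Pi_{L+1}$ starts at $u_{L+1}=u$ and continues, for $\ell=L,\dots,\ell_0+1$, with
\[
u_\ell=\begin{cases}\out(u_{\ell+1})&\text{if }\ell\in\{\ell_1,\dots,\ell_{r+1}\},\\ \home(u_{\ell+1})&\text{otherwise.}\end{cases}
\]
The slot $u$ \emph{realizes} $P$ if both of the following hold:
\begin{itemize}
\item $u_{\ell+1}$ is released for every $\ell>\ell_0$, so that the trace is defined, and $u_{\ell_0+1}$ is held;
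\item for every $i$, the position $\pi(u_{\ell_i+1})$ has label $a_i$ and carries a job $e_i\in S$.
\end{itemize}
Let $\mu_P$ be the fraction of slots of $\Pi_{L+1}$ that realize $P$.
\end{definition}

There are at most $\Gamma$ patterns. The first lemma uses feasibility to bound how often they are realized.

\begin{lemma}\label{lem:hall}
In every run, $\sum_P\mu_P\le2$.
\end{lemma}

\begin{proof}
The \emph{core} of a job is its home machine together with its reserved machine, if it has one. Suppose $u$ realizes $P$. Machines are inherited along $\home$. So the home machine of $e_{r+1}$ is $M(u)$, and for $i\ge1$ the home machine of $e_{i-1}$ is $M(u_{\ell_i})$. The slot $u_{\ell_1}$ has tag $a_0$, which is adjacent to $a_1$. For $i\ge2$ the slot $u_{\ell_i}$ is untagged, because the home slot of $e_{i-1}$ was untagged and only released slots followed it. In both cases the reserved machine of $e_i$ is the home machine of $e_{i-1}$. The job $e_0$ has no reserved machine. We call $e_{r+1},\dots,e_0$ a \emph{chain}. Its cores contain at most $r+2$ machines, one for each job.

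Call $u$ \emph{crowded} if it realizes two patterns. The two chains are different sets of the same size, since a chain determines its pattern. Call a job of the second chain \emph{new} if it is not in the first chain, and a core machine of the second chain \emph{new} if it is in no core of the first. Each new machine is the home of a new job. Moreover, the home of the first new job, in the order $e_{r+1},\dots,e_0$, is not new: it is $M(u)$ or the reserved machine of a shared job. So the union of the two chains has more jobs than core machines.

By Observation~\ref{obs:maps}(i), chains of different slots of $\Pi_{L+1}$ share no job. Take two chains for each crowded slot, and apply Hall's condition to the union of all these chains. It follows that the number of crowded slots is at most the total number of side machines of the slots $u_{\ell_i+1}$ that occur in them.

To count these machines, fix the levels $\ell_i,\dots,\ell_{r+1}$. There are at most $L^{r+2}\le\Gamma$ such choices, over all $i$. Let $X\subseteq\Pi_{\ell_i+1}$ be the set of slots reached from $\Pi_{L+1}$ by the corresponding traces through released slots. Then $|X|\le|\Pi_{L+1}|$. By Observation~\ref{obs:maps}(ii), $X$ is invariant under translations of its first $\ell_i$ coordinates. By (iii), it has at most $2^{-b}|\Pi_{L+1}|$ side machines.

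So at most a fraction $\Gamma2^{-b}$ of the slots are crowded, and $\sum_P\mu_P\le1+\Gamma^2 2^{-b}\le2$.
\end{proof}

The second lemma shows that, however $S$ is chosen, each pattern is realized about as often as if the jobs had been selected at random.

\begin{lemma}\label{lem:mix}
For every pattern $P$,
\[
\E\,\bigg|\,\mu_P-\frac1L\Big(1-\frac1L\Big)^{L-\ell_0}\prod_{i=0}^{r+1}p_{\ell_i,a_i}\bigg|\le3L\lambda .
\]
\end{lemma}

\begin{proof}
At level $\ell_i$, let $\chi(\pi)$ indicate that $\pi$ has label $a_i$ and carries a job of $S$. Thus $\avg\chi=p_{\ell_i,a_i}$. For $\ell\ge\ell_0$, define $f_{\ell+1}:\Pi_{\ell+1}\to\{0,1\}$ and a factor $\kappa_\ell\in[0,1]$ as follows.
\[
\begin{array}{l|l|l}
\text{level} & f_{\ell+1}(u) & \kappa_\ell\\ \hline
\ell=\ell_0 & \mathbf 1[u\text{ held}]\,\chi(\pi(u)) & p_{\ell_0,a_0}/L\\
\ell=\ell_i,\ i\ge1 & \mathbf 1[u\text{ released}]\,\chi(\pi(u))\,f_\ell(\out(u)) & (1-1/L)\,p_{\ell_i,a_i}\\
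\text{other }\ell & \mathbf 1[u\text{ released}]\,f_\ell(\home(u)) & 1-1/L
\end{array}
\]
Let $\mu_\ell=\avg f_\ell$ for $\ell>\ell_0$, and put $\mu_{\ell_0}=1$. Then $\mu_{L+1}=\mu_P$. Since all factors lie in $[0,1]$, it suffices by telescoping to prove
\begin{equation}\label{eq:step}
\E\,|\mu_{\ell+1}-\kappa_\ell\mu_\ell|\le3\lambda .
\end{equation}
Condition on all levels before $\ell$. This fixes $f_\ell$.

\medskip\noindent\textbf{Randomness of Step 3.} Condition also on $\varphi$. This fixes the node, and hence $\chi$. The number $\mu_{\ell+1}$ is an average over $\omega$ of pairwise independent variables in $[0,1]$. Its expected distance from its conditional mean is therefore at most $|\Omega|^{-1/2}\le\lambda$. For uniform $u$, the position $\pi(u)$ is uniform, and it is independent of $\sigma$ and of whether $u$ is held. In the three rows of the table, the conditional mean is thus
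\[
\frac{p_{\ell_0,a_0}}{L},\qquad
\Big(1-\frac1L\Big)\avg_\pi\chi(\pi)F(\pi),\qquad
\Big(1-\frac1L\Big)\avg_\pi f_\ell(\home(\pi)),
\]
respectively, where $F(\pi)=\avg_{\sigma\in\Sigma}f_\ell(\out_\sigma(\pi))$. This settles the first row.

\medskip\noindent\textbf{Randomness of Step 1.} The values of $\varphi$ at two distinct roles form a uniform pair of distinct elements of $\Lambda$. Any $[0,1]$-valued function of the first value and any such function of the second have covariance at most $1/(4(|\Lambda|-1))$. An average of $T$ such functions, at $T$ distinct roles, therefore has variance at most $1/T$.

Applied to the home roles, this gives $\E\,|\avg_\pi f_\ell(\home(\pi))-\mu_\ell|\le\lambda$, which settles the third row.

For the second row, let $g(x)=\avg_{\xi\in\Lambda}f_\ell(x,\xi)$. A fixed position $\pi=(x,\omega,y,a)$ has $|\Sigma|$ distinct outlet roles. So $F(\pi)$ has mean $\avg_\sigma g(x+\eta_\sigma)$ and variance at most $1/|\Sigma|\le\lambda^2$. Together with \eqref{eq:bias}, this gives $\E\avg_\pi|F(\pi)-\mu_\ell|\le2\lambda$. The function $\chi$ may depend on $\varphi$, but in every outcome
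\[
\Big|\avg_\pi\chi(\pi)F(\pi)-p_{\ell_i,a_i}\,\mu_\ell\Big|\le\avg_\pi|F(\pi)-\mu_\ell| .
\]
This proves \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}(b)]
Let $\Psi=\sum_P\prod_{i=0}^{r+1}p_{\ell_i,a_i}$. Since $(1-1/L)^L\ge1/4$, Lemmas~\ref{lem:hall} and~\ref{lem:mix} give
\begin{equation}\label{eq:psi}
\E\,\Psi\le4L\,(2+3\Gamma L\lambda)\le12L .
\end{equation}

Fix a run. Call a label $a$ \emph{heavy at level $\ell$} if $p_{\ell,a}\ge1/(LN)$. Let $\ell^*$ be the first level that has a heavy label adjacent to a label heavy at an earlier level. If there is no such level, put $\ell^*=L+1$.

We first bound the sum of $p_{\ell,a}$ over $\ell<\ell^*$ and $a\in U$. The pairs $(\ell,a)$ that are not heavy contribute at most $1$. The heavy pairs whose label is heavy only once before $\ell^*$ contribute at most $1$. The labels that are heavy at least twice before $\ell^*$ form an independent set, since any two of them are heavy at distinct levels. There are at most $N/L$ of them, so they also contribute at most $1$. Level $\ell^*$ itself contributes at most $1$. Hence
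\[
\sum_{\ell}p_\ell\le4+Z,\qquad\text{where } Z=\sum_{\ell>\ell^*}p_\ell .
\]

Suppose $Z>r$. Every $p_\ell$ is at most $1$, so we can greedily form $r$ consecutive groups of levels after $\ell^*$, each with sum between $Z/r-1$ and $Z/r$. Consider the patterns that start with the two heavy pairs defining $\ell^*$, and continue with one level from each group and arbitrary labels. They show that
\[
\Psi\ge(LN)^{-2}\,(Z/r-1)^r .
\]
Thus $Z\le r+r\,(L^2N^2\Psi)^{1/r}$ in every run. By Jensen's inequality, \eqref{eq:psi} and the choice of $r$,
\[
w(S)\le4+r+r\,(12L^3N^2)^{1/r}\le3r+4=O(\log(LN)).\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}

Under \eqref{eq:hyp}, the exponent of $\log m$ in the best polynomial-time ratio for fully dynamic selection is $1$ for general and for transversal matroids. It is $1/2$ for graphic matroids and for $k$-sparse matroids with constant $k\ge2$.

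Three questions remain. First, our bounds leave the lower-order factors open. Second, Algorithm~\ref{alg:crs} handles arbitrary intervals offline, but we have shown it to be online only for intervals that are nested or disjoint. We do not know whether its guarantee can be matched online when intervals cross. Third, it would be interesting to know the exponent for other classes, such as regular matroids.

\appendix
\section{Proof of Lemma~\ref{lem:pcp}}\label{app:pcp}

We use the following consequence of the PCP theorem of \citet{ST00}. For each fixed $j$, SAT reduces in polynomial time to a list of Boolean constraints, each with at most $j^2+2j$ variables and at most $4^j$ satisfying assignments. If the formula is satisfiable, some assignment satisfies at least half of the constraints. Otherwise, no assignment satisfies more than a fraction $2^{1-j^2}$.

If more than half of the constraints have no satisfying assignment, reject the formula. Otherwise delete those constraints. This raises the second bound to at most $2^{2-j^2}$. Take $h$ copies of the system on disjoint variables, and form all conjunctions of one constraint from each copy. Each new constraint has at most $q$ variables and between $1$ and $4^{jh}$ satisfying assignments. The largest satisfiable fraction is now at least $2^{-h}$ in the first case and at most $s$ in the second.

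Following \citet{FGLSS96}, the vertices of $H$ are the pairs of a new constraint and one of its satisfying assignments. Two vertices are adjacent if they disagree on a variable. The independence number of $H$ equals the largest number of simultaneously satisfiable constraints. There are between $N/4^{jh}$ and $N$ constraints. So the independence number is at least $cN$ in the first case, which proves (a), and at most $sN$ in the second. If $H$ has no edge, the formula is therefore satisfiable and we accept it.

Let $n_v$ be the number of vertices that assign a value to the variable $v$, and ignore variables with $n_v=0$. Then $\sum_v n_v\le qN$. Give each edge the mass $\sum_v 1/n_v$, where the sum is over the variables on which its ends disagree. The total mass is at most $\sum_v n_v\le qN$. Let $\rho$ be the normalized mass.

Suppose the formula is unsatisfiable, and let $X\subseteq U$. For each $v$, let $y_v$ be the smaller of the numbers of vertices of $X$ that set $v$ to $0$ and to $1$. Deleting the smaller side for every $v$ leaves an independent set, so $|X|\le sN+\sum_v y_v$. By the Cauchy--Schwarz inequality,
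\[
\rho(X)\ge\frac1{qN}\sum_v\frac{y_v^2}{n_v}\ge\bigg(\frac{\sum_v y_v}{qN}\bigg)^2 .
\]
The two inequalities give (b). \qed

\end{document}
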